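# Recycling Pilot Samples into Fresh Finite Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlation-induced finite difference estimator of Liang, Liu and Zhang shifts and rescales pilot samples so that they imitate samples drawn at another perturbation. We ask when the imitation can hold for the whole joint distribution, and how large the pilot must then be. The pilot is collected first, a perturbation $h\le H$ is announced, and $N$ central differences must be produced whose law is close to that of fresh ones in relative entropy. We determine the smallest pilot size up to constant factors, for output densities on an interval that are bounded above and below and have $s\ge3$ derivatives in the parameter. If the densities are Hölder continuous in the output, with any exponent, the answer is $N\max\{1,HN^{1/(2s)}\}$. Without a modulus of continuity it is $N\max\{1,HN^{1/4}\}$. The transition occurs among logarithmic moduli, and we find the exact rate throughout it. The gain is specific to differences: under a logarithmic modulus, recycling the outputs themselves requires $HN^{5/4}$ samples up to logarithmic factors.

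## 1 Introduction

A central finite difference (CFD) estimator averages differences of simulation outputs at $\theta_0+h$ and $\theta_0-h$. With $N$ sample pairs, the best perturbation $h$ has order $N^{-1/6}$. Its leading constant is unknown and is usually calibrated from a pilot experiment. The pilot is therefore run at the wrong perturbations.

Liang, Liu and Zhang (2024) propose to keep the pilot anyway. They apply an estimated location–scale map to each pilot difference, aiming at the mean and variance of a difference at the selected perturbation. This gives their correlation-induced CFD (Cor-CFD) estimator. The transformed samples can be told apart from fresh ones, as we show in Section 2, so results about fresh samples do not automatically apply to them. This suggests a question.

> *Can a pilot be converted into central differences that are statistically equivalent to fresh ones, at a perturbation chosen afterwards? How large must the pilot be?*

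One could draw pilot differences at random from the two nearest perturbations. This interpolates linearly between distributions and is accurate only to second order. Higher-order interpolation needs negative weights, which random selection cannot supply. One could instead estimate the output density, but a rough density cannot be estimated accurately enough.

We use the fact that the target is a *difference*. A pilot of $m$ pairs can be re-paired in $m^2$ ways, and each Fourier coefficient of a difference is a product of two coefficients. Features of the output law that are too weak to detect thus become much weaker still.

### 1.1 Main Contributions

1. *We construct a recycling method based on re-pairing.* It interpolates to high order on the frequencies that the pilot detects, and relies on resampling for the others (Theorem 1).

2. *We prove that its pilot size is optimal up to constants.* This holds for every integer $s\ge3$, every window $H\le1$, and every modulus of continuity $\log^{-b}(e/|y-y'|)$ with $b\ge0$ (Theorem 2). For example, with five derivatives and perturbations of order $N^{-1/6}$, a pilot of size $O(N)$ suffices if and only if $b\ge5/38$.

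3. *We separate differences from outputs.* In the same example, recycling individual outputs requires $N^{13/12}$ samples up to logarithmic factors, whatever the value of $b$ (Proposition 3).

### 1.2 Literature Review

The order of the optimal perturbation is classical (Fox and Glynn, 1989), and Lam, Li and Zhang (2021) study the minimax efficiency of CFD. Li and Lam (2020) and Li, Lam and Peng (2026) show that a small, discarded pilot attains the oracle mean squared error (MSE) to first order. Liang, Liu and Zhang (2024) introduce the recycling step from which our question arises. These papers evaluate a single estimator, whereas we require a whole sample to have the right law.

Green simulation (Feng and Staum, 2017) reuses outputs through likelihood ratios, which a black box does not provide. Generative metamodeling (Hong et al., 2023) fits a conditional output law and establishes convergence in distribution. Li, Neykov and Balakrishnan (2022) give minimax rates for learning smooth conditional densities.

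Our criterion is a relative-entropy version of the deficiency of Le Cam (1964). The closest problem we know is sample amplification (Axelrod et al., 2020, 2022), which enlarges a sample from a fixed law. Here the law changes with the perturbation and is a convolution. To our knowledge, the optimal pilot size has not been studied in this setting.

Several ingredients are borrowed. Frees (1994), Schick and Wefelmeyer (2004), and Giné and Mason (2007) use all pairs of observations to estimate convolution densities at the parametric rate under suitable regularity. We combine that idea with thresholding (Donoho and Johnstone, 1994). Rejection sampling for signed kernels appears in Lou, Bresler and Pananjady (2024). The second-order limit on positive approximation goes back to Korovkin (1960). Our proofs also use Riesz products and fourth-moment Fourier bounds (see Tao and Vu, 2006), and a degree decomposition of the likelihood ratio (see Kunisky, Wein and Bandeira, 2019).

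### 1.3 Organization

Section 2 formulates the problem, Section 3 presents the method, and Section 4 gives the optimal pilot size. Section 5 discusses implementation and Section 6 concludes. Proofs are in the appendix.

## 2 Background

Take $\theta_0=0$. A simulation at $\theta\in\mathbb R$ returns $Y(\theta)\in[0,1]$ with density $p_\theta$, and separate runs are independent. Put
$$X(h)=Y(h)-Y(-h),$$
and let $g_h$ be its density. The CFD estimator averages copies of $X(h)/(2h)$.

Fix an integer $s\ge3$ and constants $b\ge0$ and $L\ge2$.

**Assumption 1.** We have $1/L\le p_\theta(y)\le L$. The map $\theta\mapsto p_\theta(y)$ is $C^s$, with all derivatives up to order $s$ bounded in absolute value by $L$.

**Assumption 2.** For $y\ne y'$ in $[0,1]$,
$$|p_\theta(y)-p_\theta(y')|\le L\log^{-b}(e/|y-y'|).$$

For $b=0$, Assumption 2 adds no restriction. A uniform Hölder condition implies it for every $b$, after enlarging $L$.

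A *pilot of size $n$* consists of outputs at design points $\theta_1,\dots,\theta_n\in\mathbb R$. The design may be random, but is chosen before any output is seen, as in Cor-CFD. A *recycler* is any randomized rule that maps the pilot and a perturbation $h\in(0,H]$ to numbers $X_1,\dots,X_N$. Here $0<H\le1$.

Let $\widetilde P$ be the unconditional law of these numbers. The recycler is *$\varepsilon$-faithful* if
$$\mathrm{KL}\big(\widetilde P\,\|\,g_h^{\otimes N}\big)\le\varepsilon \tag{1}$$
for every $h\in(0,H]$ and every family satisfying Assumptions 1 and 2. Let $n^*$ be the smallest pilot size for which this is possible. If $h$ is calibrated from a separate sample, (1) applies conditionally on it.

Positive constants $c,C$ depend only on $s,b,L,\varepsilon$, and $\asymp$ denotes equality up to such constants. We use relative entropy because it controls moments as well as probabilities.

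**Lemma 1.** *Let $P$ be the law of $N$ i.i.d. variables, and suppose $\mathrm{KL}(\widetilde P\|P)\le\varepsilon$. For $|\phi|\le1$, put $Z=N^{-1/2}\sum_i(\phi(X_i)-E_P\phi)$. Then, for every event $A$,*
$$\widetilde EZ^2\le4\varepsilon+2,\qquad \widetilde P(A)\le\frac{\varepsilon+\log2}{\log(1/P(A))}.$$
*If $\varepsilon\le1$, then $|\widetilde EZ|+|\widetilde EZ^2-E_PZ^2|$ is at most an absolute constant times $\sqrt\varepsilon$.*

Take $\phi(x)=x$ and note that $\operatorname{Var}X(h)\ge c$. It follows that a CFD estimator built from faithful samples has the MSE of the fresh-sample estimator, up to a factor $1+O(\sqrt\varepsilon)$.

The Cor-CFD transformation is not faithful. It applies one increasing affine map to each block of $m$ pilot differences, so it preserves the block's sample skewness. If $\kappa_3(\theta)$ is the third cumulant of $Y(\theta)$, that of $X(h)$ is $2\kappa_3'(0)h+o(h)$. Suppose $\kappa_3'(0)\ne0$. A block drawn at the pilot scale $m^{-1/10}$ then has sample skewness of exact order $m^{-1/10}$. A fresh block at $h=O(m^{-1/6})$ has sample skewness $O_p(m^{-1/6})$. This statistic separates the two with probability tending to one.

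## 3 A Re-pairing Method for Sample Recycling

The method has two spacings $0<w\le W\le1$ and two sample sizes $m\le M$.

- At each *fine perturbation* $iw$, $0\le i\le H/w+s$, draw $m$ training pairs and $2N$ reserve pairs.
- At each *coarse perturbation* $iW$, $0\le i\le H/W+s$, draw $M$ pairs.

The pilot size is at most
$$C\{(m+N)(1+H/w)+M(1+H/W)\}. \tag{2}$$

### 3.1 Interpolation across Perturbations

Given $h$, use the fine and coarse nodes
$$t_i=(\lfloor h/w\rfloor+i-1)w,\qquad t_i'=(\lfloor h/W\rfloor+i-1)W,\qquad 1\le i\le s.$$
Let $u_1,u_2$ be the weights of linear interpolation at $h$ from $t_1,t_2$, and let $u_i=0$ for $i>2$. Define $v_i$ so that $u_i+v_i$ are the Lagrange weights for all $s$ fine nodes. The $v_i$ are bounded and annihilate affine functions. Put
$$q=\sum_iu_ig_{t_i},\qquad \gamma=\sum_iv_ig_{t_i},\qquad r=g_h/q-1.$$

Assumption 1 gives $L^{-2}(1-|x|)\le g_t(x)\le L^2(1-|x|)$ and $|\partial_t^kg_t(x)|\le C(1-|x|)$ for $k\le s$. By Taylor's theorem,
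$$|\gamma|\le Cw^2q,\qquad |r-\gamma/q|\le Cw^s. \tag{3}$$

The reserve pairs supply independent draws from $q$. Suppose we have an estimate $\widehat r$ with values in $[-1/2,1/2]$. Take two draws from $q$. Return the first, say $x$, with probability $1/2+\widehat r(x)$, and otherwise return the second. The result has density
$$\widetilde g=q\Big(1+\widehat r-\int q\widehat r\Big). \tag{4}$$
This equals $g_h$ when $\widehat r=r$.

### 3.2 Estimating the Correction

Since $q$ vanishes at $\pm1$, we estimate $r$ separately on the layers
$$\mathcal X=\{x\ge0:\eta/2<1-x\le\eta\},\qquad \eta\in\{1,\tfrac12,\tfrac14,\dots\},\quad \eta\ge W^{2s},$$
and on their reflections. Elsewhere we set $\widehat r=0$.

A difference in $\mathcal X$ must come from outputs in $I=[1-\eta,1]$ and $I'=[0,\eta]$. For a reflected layer, interchange $I$ and $I'$. For $j\in\mathbb Z$, define
$$U_j(t)=E\big[e^{-\mathrm i\pi jY(t)}1_I(Y(t))\big],\qquad V_j(t)=E\big[e^{\mathrm i\pi jY(-t)}1_{I'}(Y(-t))\big].$$
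On the layer,
$$g_t(x)=\tfrac12\sum_jU_j(t)V_j(t)e^{\mathrm i\pi jx}.$$
Let $\widehat U_j,\widehat V_j$ be the corresponding sample means. Their product averages over every re-pairing of the outputs.

The coarse sample selects the frequencies. Put
$$\rho=\eta^{3/4},\qquad \lambda=MW^{2s},\qquad \Lambda_j=\log(e+|j|),\qquad \tau_j^2=C_1\rho\Big(\frac{\Lambda_j}M+\frac1m\Big),$$
where $C_1$ is a sufficiently large constant. With $\widehat A_j=\max_i\max\{|\widehat U_j(t_i')|,|\widehat V_j(t_i')|\}$, set
$$S=\{j:\Lambda_j\le\lambda,\ \widehat A_j>\tau_j\}. \tag{5}$$

The fine training sample estimates the selected coefficients:
$$\widehat\gamma(x)=\tfrac12\sum_{j\in S}\sum_iv_i\widehat U_j(t_i)\widehat V_j(t_i)e^{\mathrm i\pi jx}. \tag{6}$$
Define $\widehat q$ in the same way, with $u_i$ in place of $v_i$. On the layer, let $\widehat r$ be
$$\widehat\gamma\big/\max\{\widehat q,\eta/(2L^2)\},\quad\text{clipped to }[-1/2,1/2]. \tag{7}$$

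**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $b<1/2$. If $w$ is below a sufficiently small constant and $\lambda^{-b}\le W^s$, then for every $h\in(0,H]$,*
$$\mathrm{KL}\big(\widetilde P\,\|\,g_h^{\otimes N}\big)\le CN\Big(\frac1m+w^{2s}+w^4W^{4s-4}\Big).$$

The three terms come from sampling noise, high-order interpolation, and undetected frequencies. The proof is in Appendix A.2. Larger values of $b$ are covered by inclusion of the classes.

## 4 The Optimal Pilot Size

### 4.1 Recycling Differences

**Theorem 2.** *Fix $s\ge3$, $b\ge0$, $L\ge2$ and $\varepsilon>0$. For all sufficiently large $N$, uniformly in $0<H\le1$,*
$$n^*\asymp\max\left\{N,\ \ HN^{1+\frac1{2s}},\ \ HN^{\frac54\cdot\frac{s+(2s+1)b}{s+3sb}},\ \ \big(HN^{5/4}\big)^{\frac{s+2sb}{s+(3s-1)b}}\right\}. \tag{8}$$
*The method of Section 3 attains this order.*

The proof is in Appendices B.1–B.3. Comparing exponents gives the following conclusions.

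1. If $b\ge1/2-1/s$, then $n^*\asymp N\max\{1,HN^{1/(2s)}\}$. This also holds over Hölder classes of any positive exponent. The lower bound uses densities of the form $1+2f(\theta)\cos2\pi y$, so further smoothness in $y$ does not help.

2. If $b=0$, then $n^*\asymp N\max\{1,HN^{1/4}\}$ for every $s$. Additional smoothness in $\theta$ then gives no benefit.

3. If $H\asymp N^{-1/6}$, then $n^*\asymp N$ exactly when $b\ge s/(10s-12)$. In that case the method uses a bounded number of pilot perturbations, as Cor-CFD does.

Table 1 takes $s=5$, the number of derivatives that Liang, Liu and Zhang assume for the mean.

**Table 1.** Optimal pilot size for $s=5$.

| Window $H$ | $n^*$ at $b=0$ | Critical $b$ | $n^*$ at and above critical $b$ |
|---|---|---|---|
| $N^{-1/6}$ (optimal CFD scale) | $N^{13/12}$ | $5/38$ | $N$ |
| $N^{-1/10}$ (Cor-CFD pilot scale) | $N^{23/20}$ | $3/10$ | $N$ |
| $1$ | $N^{5/4}$ | $3/11$ | $N^{11/10}$ |

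The last two terms of (8) come from an oscillation hidden at one of exponentially many frequencies. The pilot cannot locate it. To correlate strongly with it, a recycler must essentially return a difference of two pilot outputs. We arrange that the correlation is largest for outputs drawn near $\pm h$, of which there are few. Reusing those few creates detectable additive relations, while using other outputs loses correlation.

### 4.2 Recycling Individual Outputs

**Proposition 3.** *Replace $g_h$ by $p_h$ in (1). For large $N$, every faithful recycler with a pilot of size $n\ge N$ satisfies*
$$n\ge cHN^{5/4}(\log N)^{-b/2}.$$

The proof is in Appendix B.4. In every row of Table 1 and for every $b>0$, faithfully reproducing the outputs and then subtracting them is thus suboptimal by a power of $N$.

## 5 Implementation

**Algorithm 1 (Recycling by re-pairing).**

*Input:* $N$, $H$, and the parameters $w,W,m,M$ of Appendix B.1.

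*Step 1. Collect the pilot.* Draw the training, reserve and coarse pairs. Store both outputs of each pair.

*Step 2. Estimate the correction.* Once $h$ is given, compute (5)–(7) on each layer.

*Step 3. Produce the differences.* Repeat the following $N$ times.

1. Twice, independently choose $t_1$ or $t_2$ with probabilities $u_1,u_2$, and take an unused reserve difference there. Call the results $x,x'$.
2. Return $x$ with probability $1/2+\widehat r(x)$, and otherwise return $x'$.

*Output:* $N$ differences, each taken unchanged from the pilot.

Under a logarithmic modulus, the search in (5) may involve superpolynomially many frequencies. If a Hölder exponent $\beta>0$ is known, it can be restricted to $|j|\le m^{\max\{2,1/(4\beta)\}}$, as noted at the end of Appendix A.2.

## 6 Conclusions

We have determined, up to constants, how large a pilot must be to replace fresh central differences at a later perturbation. A logarithmic modulus of continuity can give the same rate as an analytic density, even when the outputs themselves cannot be recycled at that rate.

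The result concerns faithful samples and does not claim a smaller MSE than existing estimators. We have not optimized constants or treated unbounded outputs or sequential pilot designs. The upper bound also holds in total variation by Pinsker's inequality. Our lower bound for the last two terms of (8) uses moments, and its total variation version remains open.

## Appendix A. Proofs in Sections 2 and 3

### A.1 Proof of Lemma 1

We use the entropy inequality $\widetilde EF\le\varepsilon+\log E_Pe^F$. Hoeffding's lemma gives $E_Pe^{tZ}\le e^{t^2/2}$. Averaging over $t\sim\mathcal N(0,1/2)$ gives $E_Pe^{Z^2/4}\le\sqrt2$.

The first two claims follow from $F=Z^2/4$ and $F=1_A\log(1/P(A))$. The exponential moment also gives $\log E_Pe^{t(Z^2-E_PZ^2)}\le C't^2$ for $|t|\le1/8$, with $C'$ absolute. For the last claim, take $F=tZ$ and $F=t(Z^2-E_PZ^2)$ with $t=\pm\sqrt\varepsilon/8$. ∎

### A.2 Proof of Theorem 1

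By (3), $|r|\le1/2$ for small $w$. Given the training and coarse samples, the returned values are i.i.d. with density (4). Convexity of relative entropy, the bound $\mathrm{KL}\le\chi^2$, and $\int qr=0$ give
$$\mathrm{KL}(\widetilde P\|g_h^{\otimes N})\le CN\,E\int q(\widehat r-r)^2. \tag{9}$$
Fix a layer, and let $A_j$ be the population version of $\widehat A_j$.

**Step 1: Fourier tails.** Regard $F=p_t1_I$ as a function of period 2. For $0<\xi\le1$, Assumption 2 and the two endpoints of $I$ give
$$\|F(\cdot+\xi)-F\|_2^2\le C\{\eta\log^{-2b}(e/\xi)+\min(\eta,\xi)\}\le C\rho\log^{-2b}(e/\xi).$$
Here we used $\min(\eta,\xi)\le\eta^{3/4}\xi^{1/4}$. The same holds for $p_{-t}1_{I'}$.

For $|j|\ge J\ge1$, the average of $|e^{\mathrm i\pi j\xi}-1|^2$ over $\xi\in[0,1/J]$ is at least 1. Parseval's identity therefore yields
$$\sum_jA_j^2\le C\rho,\qquad \sum_{\Lambda_j>u}A_j^2\le C\rho u^{-2b}\quad(u>0). \tag{10}$$
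Since $b<1/2$, integration over $u\in(0,\lambda)$ gives
$$\sum_{\Lambda_j\le\lambda}\Lambda_jA_j^2\le C\rho\lambda^{1-2b}\le C\rho MW^{4s}. \tag{11}$$

**Step 2: The selected set.** We show that
$$E|S|\le Cm,\qquad E\sum_{j\notin S}A_j^4\le C\rho^2(W^{4s}+1/m). \tag{12}$$

By (10), at most $Cm$ indices have $A_j\ge\tau_j/2$. Any other index is selected only if one of $2s$ sample means has error above $\tau_j/2$. The summands have modulus at most 1 and second moment at most $L\rho$. Candidate indices satisfy $\Lambda_j/M\le W^{2s}\le\rho$. For large $C_1$, Bernstein's inequality thus bounds the selection probability by $Ce^{-2\Lambda_j}$. This is summable and proves the first claim.

For the second claim, split the indices into three groups.

- Those with $\Lambda_j>\lambda$ contribute at most $C\rho^2\lambda^{-4b}\le C\rho^2W^{4s}$, by (10).
- Those with $\Lambda_j\le\lambda$ and $A_j\le2\tau_j$ contribute at most $4\sum_{\Lambda_j\le\lambda}\tau_j^2A_j^2\le C\rho^2(W^{4s}+1/m)$, by (10) and (11).
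- Any remaining index is missed only if a sample mean has error at least $A_j/2$. By Chebyshev's inequality, this has probability at most $C\rho/(MA_j^2)$. These indices contribute at most $C\rho^2/M\le C\rho^2/m$.

**Step 3: Unselected frequencies.** Let $\mathcal T=[h-sW,h+sW]$, which contains all the nodes. For $F\in C^s(\mathcal T)$ and $k\le2$,
$$W^k\sup_{\mathcal T}|F^{(k)}|\le C\Big(\max_i|F(t_i')|+W^{s-1}\int_{\mathcal T}|F^{(s)}|\Big).$$
To see this, subtract the Taylor polynomial of degree $s-1$, bound the integral remainder, and apply Lagrange's formula to the polynomial.

Put $B_j=W^{s-1}\int_{\mathcal T}(|U_j^{(s)}|+|V_j^{(s)}|)$. Cauchy–Schwarz, Parseval and Assumption 1 give $\sum_jB_j^2\le C\rho W^{2s}$. Since the $v_i$ annihilate affine functions,
$$\Big|\sum_iv_iU_j(t_i)V_j(t_i)\Big|\le Cw^2\sup_{\mathcal T}|(U_jV_j)''|\le C(w/W)^2(A_j+B_j)^2.$$
The same final bound holds for $w^2|\sum_iu_iU_j(t_i)V_j(t_i)|$. By (12), the expected sum of the squares of these quantities over $j\notin S$ is at most
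$$C\rho^2(w/W)^4(W^{4s}+1/m). \tag{13}$$

**Step 4: Selected frequencies.** At a fine node, $\widehat U_j$ and $\widehat V_j$ are independent of each other and of $S$. Their product is unbiased, with variance at most
$$C\{(|U_j|^2+|V_j|^2)\rho/m+\rho^2/m^2\}.$$
By Parseval and (12), the expected sum over $S$ is at most $C\rho^2/m$. Together with (13), this gives
$$E\int_{\mathcal X}\{(\widehat\gamma-\gamma)^2+w^4(\widehat q-q)^2\}\le C\rho^2(1/m+w^4W^{4s-4}). \tag{14}$$

**Step 5: Summing the layers.** On $\mathcal X$ we have $\eta/(2L^2)\le q\le L^2\eta$. Truncating $\widehat q$ from below does not increase its error, and neither does clipping $\widehat r$. Thus (3) implies
$$|\widehat r-r|\le C\eta^{-1}\big(|\widehat\gamma-\gamma|+w^2|\widehat q-q|\big)+Cw^s.$$
Square this, integrate against $q$, and use (14). The factors $\rho^2/\eta=\eta^{1/2}$ are summable over the layers. Outside the layers, $1-|x|\le W^{2s}$, so that region contributes at most $Cw^4W^{4s}$. Substitution in (9) proves the theorem. ∎

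Under a Hölder condition with exponent $\beta$, Step 1 also gives $\sum_{|j|>J}A_j^2\le C\rho J^{-\min\{2\beta,1/4\}}$. The frequency restriction in Section 5 therefore adds only $C\rho^2/m$ to (12).

## Appendix B. Proofs in Section 4

Define
$$w(n)=\frac{HN}n,\qquad W(n)=\max\Big\{(H/n)^{\frac b{s+(2s+1)b}},\ n^{-\frac b{s+2sb}}\Big\},$$
$$M(n)=n\min\{1,W(n)/H\},\qquad \Gamma(n)=\sqrt N\,w(n)^2W(n)^{2s-2}.$$
For $b>0$, $W(n)$ is the root of $n\min\{1,W/H\}W^{2s+s/b}=1$. For $b=0$, it equals 1. In both cases,
$$\big(M(n)W(n)^{2s}\big)^{-b}=W(n)^s. \tag{15}$$
The function $n^2\Gamma(n)$ is nonincreasing. The solution of $\Gamma(n)=1$ is the larger of the last two terms in (8).

### B.1 The Upper Bound in Theorem 2

At $b=1/2-1/s$, the third term of (8) is at most the second, and the fourth equals $N(HN^{1/(2s)})^{4s/(5s-2)}$. The first two terms then dominate. By inclusion of the classes, we may therefore assume $b\le1/2-1/s$.

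Let $n_0$ be the right side of (8). For a small constant $\delta>0$, take
$$w=\delta w(n_0),\qquad W=\max\{W(n_0),w(n_0)\},$$
$$m=\lceil N/\delta\rceil,\qquad M=\lceil n_0\min\{1,W/H\}/\delta\rceil.$$
Then $w\le W\le1$ and $m\le M$. By (15) and monotonicity, $(MW^{2s})^{-b}\le W^s$.

We have $Nw(n_0)^{2s}\le1$ and $\Gamma(n_0)\le1$. Theorem 1 thus bounds the relative entropy by $C\delta$, while (2) bounds the pilot size by $Cn_0/\delta^2$. Choose $\delta$ so that $C\delta\le\varepsilon$. ∎

### B.2 The Lower Bound in Theorem 2: The First Two Terms

Fix a faithful recycler. Let $\chi(t)=\exp(-t^2/(1-t^2))$ for $|t|<1$, and let $\chi(t)=0$ otherwise. Given $h$, consider the two families $1+2f_i(\theta)\cos2\pi y$, where
$$f_0=a_0,\qquad f_1(\theta)=a_0+AN^{-1/2}\chi((\theta-h)/v),\qquad v=C_AN^{-1/(2s)}.$$
Both satisfy the assumptions if $a_0>0$ is small, $C_A$ is large in terms of $A$, and $N$ is large.

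The means $E\cos(2\pi X(h))=f_i(h)f_i(-h)$ differ by at least $a_0AN^{-1/2}$. For a large constant $A$, Lemma 1 and Chebyshev's inequality show that the recycled sample distinguishes the families with both error probabilities at most $1/4$. By data processing and Pinsker's inequality, the relative entropy between the two pilot laws is at least $1/2$.

That relative entropy is at most $CN^{-1}E\#\{t:|\theta_t-h|<v\}$. Hence each such interval contains at least $cN$ design points on average. Summing over $\lceil H/(2v)\rceil$ disjoint intervals gives
$$n\ge c\max\{N,HN^{1+1/(2s)}\}.\qquad∎$$

### B.3 The Lower Bound in Theorem 2: The Last Two Terms

By B.2, adding unused design points changes $n$ by at most a constant factor and ensures $n\ge\max\{N,HN^{1+1/(2s)}\}$. It suffices to prove $\Gamma(n)\le C$.

Write $w,W,M$ for $w(n),W(n),M(n)$, and put $\lambda=MW^{2s}$. If $n>N^{5/4}$ or $W<w$, then $\Gamma(n)\le1$. We therefore assume $n\le N^{5/4}$ and $W\ge w$, which gives $M\ge N$.

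**Step 1: A poorly sampled perturbation.** Put $\sigma=w/256$, and call a point *near* if it is within $\sigma$ of $h$ or $-h$. If $h$ is uniform on $[H/2,H]$, a given point is within distance $u$ of $\pm h$ with probability at most $8u/H$.

By Markov's inequality, we can fix $h\in[H/2,H]$ such that, with probability at least $3/4$, the design has both of the following properties:

- at most $N/4$ points are near;
- at most $32nW/H$ points are within $W/2$ of $\pm h$.

Call such a design *good*.

**Step 2: An amplitude that peaks at the target pair.** Let $a=c_2W^s$, with $c_2\le1/4$ chosen in Step 3. We construct $f:\mathbb R\to\mathbb C$ and a complex number $z$ with $|z|=1$. They will satisfy $|f|\le a$, $|f^{(k)}|\le CaW^{-k}$ for $k\le s$, and $\sum_t|f(\theta_t)|^2\le32\lambda$ on good designs. Moreover, with $\mu=\operatorname{Re}[zf(h)\overline{f(-h)}]$,
$$\big|\operatorname{Re}[zf(\theta)\overline{f(\theta')}]\big|\le
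\begin{cases}\mu&\text{always},\\ \mu-\zeta&\text{unless both points are near},\end{cases} \tag{16}$$
where $\mu\ge0.9a^2$ and $\zeta=ca^2(w/W)^2\le a^2/2$.

If $W\le H$, take $z=1$ and
$$f(\theta)=a\{\chi(2(\theta-h)/W)+\chi(2(\theta+h)/W)\}.$$
The bumps do not overlap and $\chi(t)\le e^{-t^2}$, so all the properties hold.

If $W>H$, then $M=n$. Put $W'=20W$, $t_0=2h/W'\le0.1$ and $\psi=t_0+\arctan t_0$. Take
$$f(\theta)=a\exp(\mathrm i\theta/W'-\theta^2/W'^2),\qquad z=e^{-\mathrm i\psi}.$$
With $u=(\theta+\theta')/W'$ and $t=(\theta-\theta')/W'$, the real part in (16) is
$$a^2e^{-(u^2+t^2)/2}\cos(t-\psi).$$
On $|t-\psi|<\pi/2$, its logarithm is 1-strongly concave and is maximized at $(u,t)=(0,t_0)$. There the expression is at most
$$\mu\exp\{-[(\theta-h)^2+(\theta'+h)^2]/W'^2\}.$$
Elsewhere $|t|\ge\pi/2-0.2$, so its absolute value is below $0.4a^2$. Finally, $\mu=a^2e^{-t_0^2/2}/\sqrt{1+t_0^2}\ge0.9a^2$. This proves (16).

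**Step 3: Hiding the frequency.** Write $\mathbf e(x)=e^{2\pi\mathrm ix}$. For integers $0<|j|\le K$ and phases $\varphi\in[0,2\pi)$, define
$$p_\theta^{j,\varphi}(y)=1+2\operatorname{Re}[f(\theta)e^{\mathrm i\varphi}\mathbf e(-jy)].$$
Under this family, $E\operatorname{Re}[z\mathbf e(jX(h))]=\mu$.

We choose $K$ together with a truncation degree $d$, and write $T=(2n+1)^d$.

- If $b=0$, take $d=n$ and $K=(NT)^{10}$.
- If $b>0$, then (15) and $M\ge N$ give $W^s\le N^{-b/(1+2b)}$ and $\lambda\ge N^{1/(1+2b)}$. Choose integers $k,d\ge2$, depending only on $s,b$, such that $4nW^{sk}\le1$ and $W^{sd/2}\le N^{-3}$. Take $K=\lceil\exp(300k^2\lambda)\rceil$.

In both cases $K\ge(NT)^{10}$ for large $N$, and $a\log^b(eK)\le Cc_2$. Also,
$$|p^{j,\varphi}_\theta(y)-p^{j,\varphi}_\theta(y')|\le Ca\min\{1,K|y-y'|\}\le\frac{Ca\log^b(eK)}{\log^b(e/|y-y'|)}.$$
All these families therefore satisfy Assumptions 1 and 2 when $c_2$ is small.

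Let $P_0$ be the law of the experiment when every $p_\theta$ is uniform. Denote the pilot outputs by $Y=(Y_1,\dots,Y_n)$. Averaged over $\varphi$, the likelihood ratio with respect to $P_0$ is
$$\mathcal L(j)=\sum_\kappa c_\kappa\mathbf e(-j\,\kappa\cdot Y),\qquad c_\kappa=\prod_{\kappa_t=1}f(\theta_t)\prod_{\kappa_t=-1}\overline{f(\theta_t)}.$$
The sum is over $\kappa\in\{0,\pm1\}^n$ with $\sum_t\kappa_t=0$. Let $|\kappa|$ be the number of nonzero entries, and let $R(j)$ be the part of the sum with $|\kappa|>d$. Both $\mathcal L$ and $R$ are real. For a function $F$ of $j$, put
$$\widehat F(x)=\frac1{2K}\sum_{0<|j|\le K}F(j)\mathbf e(jx).$$

**Step 4: The high-degree terms.** We claim that, uniformly over good designs,
$$P_0\big(\sup_x|\widehat R(x)|>N^{-2}\big)\to0. \tag{17}$$
For $b=0$ we have $R=0$, so let $b>0$. The trigonometric polynomial $\widehat R^{\,k}$ has degree at most $kK$. Cauchy–Schwarz and Parseval give
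$$\sup_x|\widehat R(x)|^{2k}\le\frac{2kK+1}{(2K)^{2k}}\sum_{j_1+\dots+j_k=j_{k+1}+\dots+j_{2k}}\ \prod_{i=1}^{2k}R(j_i). \tag{18}$$

Call a tuple *generic* if its only nonzero linear relations with coefficients in $\{0,\pm1\}$ are the displayed one and its negative. There are at most $(2K)^{2k-1}$ tuples. At most $3^{2k}(2K)^{2k-2}$ are nongeneric, since each of those satisfies a second independent equation.

For a generic tuple, expand the product and integrate over each uniform $Y_t$. A term survives only if
$$\kappa^1=\dots=\kappa^k=-\kappa^{k+1}=\dots=-\kappa^{2k}.$$
Hence
$$E_0\prod_iR(j_i)=\sum_{|\kappa|>d}|c_\kappa|^{2k}\le\sum_{l>d}(2na^{2k})^l\le a^{kd}\le N^{-6k}.$$

For the other tuples, the inequality $1+x\le e^x$ and Hoeffding's lemma give
$$\|\mathcal L(j)\|_{L^{2k}(P_0)}\le\exp\Big(4k\sum_t|f(\theta_t)|^2\Big)\le e^{128k\lambda}.$$
Also $|\mathcal L-R|\le T$. By Hölder's inequality, $|E_0\prod_iR(j_i)|\le(e^{128k\lambda}+T)^{2k}$. The expectation of (18) is therefore at most
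$$CN^{-6k}+CK^{-1}(e^{128k\lambda}+T)^{2k}\le CN^{-6k}.$$
Markov's inequality proves (17).

**Step 5: The low-degree terms.** From now on, distances between outputs are taken modulo 1. Put $\delta=K^{-1/2}$ and $D(x)=K^{-1}\sum_{j=1}^K\cos2\pi jx$. Then $|D|\le1$, and $|D(x)|\le\delta/2$ when $x$ is at distance at least $\delta$ from 0.

There are at most $T$ vectors with $|\kappa|\le d$. For distinct vectors, $(\kappa-\kappa')\cdot Y$ is uniform modulo 1. So the points $\kappa\cdot Y$ are pairwise more than $2\delta$ apart, except with probability at most $4T^2\delta\to0$.

When this separation and the bound in (17) hold, we have, uniformly in $x$,
$$\widehat{\mathcal L}(x)=c_\kappa D(x-\kappa\cdot Y)+O(N^{-2}). \tag{19}$$
Here $\kappa$ is the unique vector with $|\kappa|\le d$ for which $\kappa\cdot Y$ is within $\delta$ of $x$. If there is none, the first term is omitted. In particular, $\widehat{\mathcal L}(0)=1+O(N^{-2})$.

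**Step 6: Excluding heavy reuse.** Let $\mathcal B$ be the event that one of the following occurs:

- some $X_i$ is within $\delta$ of 0;
- there exist $\lfloor N/4\rfloor$ points such that at least $N/2$ of the $X_i$ are within $\delta$ of their pairwise differences.

Under the uniform family, fresh differences are i.i.d. uniform modulo 1. The first event then has probability at most $2N\delta$. For the second, round the points to a grid of mesh at most $\delta$. A union bound over grid points and index sets gives
$$2^N(2/\delta)^{N/4}(\delta N^2)^{N/2}=(32\delta N^4)^{N/4}\to0.$$
The uniform family belongs to our class, so Lemma 1 implies $P_0(\mathcal B)\to0$ for the recycled sample.

**Step 7: Conclusion.** Let $G$ be the event that the design is good, the separation and remainder bounds behind (19) hold, and $\mathcal B$ fails. Then $P_0(G)\ge1/2$ for large $N$. The event does not depend on $(j,\varphi)$.

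For each $(j,\varphi)$, Lemma 1 gives
$$E_{j,\varphi}\Big[1_G\sum_{i=1}^N\big(\mu-\operatorname{Re}[z\mathbf e(jX_i)]\big)\Big]\le C\sqrt N.$$
Changing measure to $P_0$ and averaging over $(j,\varphi)$ yields
$$E_0\Big[1_G\sum_{i=1}^N\big(\mu\widehat{\mathcal L}(0)-\operatorname{Re}[z\widehat{\mathcal L}(X_i)]\big)\Big]\le C\sqrt N. \tag{20}$$

Apply (19) to each $X_i$ on $G$. The case $\kappa=0$ is excluded. If $|\kappa|=2$, use (16). If $|\kappa|\ge4$, or no $\kappa$ exists, the leading term has modulus at most $a^4\le\mu-\zeta$.

Thus every summand in (20) is at least $-O(N^{-2})$. It is at least $\zeta-O(N^{-2})$ unless $X_i$ is within $\delta$ of a difference of two outputs from near design points. There are at most $N/4$ near points, so fewer than $N/2$ indices are exceptional. Hence $N\zeta\le C\sqrt N$. Since $\zeta\asymp w^2W^{2s-2}$, this is $\Gamma(n)\le C$, and Theorem 2 is proved. ∎

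### B.4 Proof of Proposition 3

We may assume $n\le N^2$. Choose $h$ and $\sigma=HN/(256n)$ as in Step 1 of B.3. Divide $[0,1]$ into $J=2N^4$ equal cells, and let $\omega_i$ be the tent function of height 1 on cell $i$. Draw signs $\xi_1,\dots,\xi_J$ uniformly subject to $\sum_i\xi_i=0$. Put
$$p_\theta(y)=1+f(\theta)\sum_i\xi_i\omega_i(y),\qquad f(\theta)=a\chi(\theta-h)\{(\theta-h)^2-\sigma^2\},$$
where $a=c(\log N)^{-b}$. These families satisfy both assumptions for small $c$. If $\phi(y)$ is the sign of the cell containing $y$, then $E\phi(Y(h))=-a\sigma^2/2$.

Fix a cell $i$. Condition on the pilot and on the signs of all other cells that it occupies. At most $n$ signs are fixed, so the prior log-odds of $\xi_i$ are $O(n/J)$. Its conditional mean is therefore
$$\tanh\Big(O(n/J)+\sum_t\operatorname{artanh}\{f(\theta_t)\omega_i(Y_t)\}\Big).$$
We have $f\ge-a\sigma^2$ everywhere, and $f\ge0$ at points that are not near. If $n_i$ counts the outputs in cell $i$ from near points, it follows that
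$$E[\xi_i\mid\text{pilot}]\ge-1.1a\sigma^2n_i-Cn/J.$$

Let $G$ be the event that at most $N/4$ design points are near and the recycled values occupy distinct cells. Fresh values share a cell with probability at most $LN^2/J\to0$. Lemma 1 thus gives $P(G)\ge1/2$ for large $N$.

Given the pilot, the recycled values are independent of the signs. Consequently,
$$E\Big[1_G\sum_{i=1}^N\big(\phi(X_i)+a\sigma^2/2\big)\Big]\ge Na\sigma^2/10-CNn/J.$$
By Lemma 1, the left side is at most $C\sqrt N$. Hence $a\sigma^2\le CN^{-1/2}$, which gives $n\ge cHN^{5/4}(\log N)^{-b/2}$. ∎
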